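# Monotone couplings for the ratios of two-parameter Poisson-Dirichlet random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V_1>V_2>\cdots$ have the Poisson-Dirichlet distribution $PD(\alpha,\theta)$, and let $R_j=V_{j+1}/V_j$. We ask when $PD(\alpha,\theta)$ and $PD(\alpha',\theta')$ can be coupled so that $R_j\le R'_j$ for all $j$. The conditions $\alpha\le\alpha'$ and $\alpha+\theta\le\alpha'+\theta'$ are necessary. We prove that they are sufficient when $\alpha=\alpha'$ or $\alpha+\theta\le1$. The value $1$ is sharp: when $\alpha+\theta>1$, the threshold in $\theta'$ above which the coupling exists has exact order $1/(1-\alpha')$ as $\alpha'\uparrow1$.

**Keywords:** two-parameter Poisson-Dirichlet distribution; monotone coupling; likelihood ratio order.
**MSC2020 subject classifications:** Primary 60E15, Secondary 60G57.

## 1 Introduction

The two-parameter Poisson-Dirichlet distribution describes a random division of a unit mass into infinitely many ranked pieces. Throughout, every parameter pair satisfies $0\le\alpha<1$ and $\theta>-\alpha$.

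**Definition 1.1** ([11]). *Take independent $\tilde Y_i\sim\mathrm{Beta}(1-\alpha,\theta+i\alpha)$ and put $\tilde V_i=\tilde Y_i\prod_{k<i}(1-\tilde Y_k)$. The law $\mathbb P_{\alpha,\theta}$ of the decreasing rearrangement $(V_j)$ of $(\tilde V_i)$ is called $PD(\alpha,\theta)$.*

Increasing either parameter is usually understood to spread the mass more evenly, and several fragmentation results make this precise. Breaking up the pieces can increase $\alpha$ at fixed $\theta$, see [8], or replace $\theta$ by $\theta+1$, see [2]. The case $\alpha=0$ is treated in [3] and [4]. A discussion of such comparisons, including almost sure majorization, can be found in [10]. For majorization there is a simple criterion, whose proof is elementary and may be folklore.

**Proposition 1.2** (Majorization). *There is a coupling of $V\sim PD(\alpha,\theta)$ and $V'\sim PD(\alpha',\theta')$ with $V_1+\dots+V_j\ge V'_1+\dots+V'_j$ for all $j$ if and only if*
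$$\alpha\le\alpha'\quad\text{and}\quad\alpha+\theta\le\alpha'+\theta'.\tag{1.1}$$

*Proof.* See Appendix A. □

Majorization does not compare the leading pieces with one another. Grinding most of the mass into dust lowers the partial sums, however uneven the surviving pieces are. Relative sizes are recorded by the ratios $R_j=V_{j+1}/V_j$. Their logarithms give the slopes of the rank-size plot, which is known in finance as the capital distribution curve [14].

The ratios are also the coordinates in which Dassios and Zhang [1] simulate $PD(\alpha,\theta)$. Their algorithms propose independent ratios $R_j\sim\mathrm{Beta}(\theta+j\alpha,1)$ and correct them by rejection. Condition (1.1) says precisely that each of these proposals increases stochastically. We ask whether this monotonicity survives the correction.

**Definition 1.3** (Ratio order). *Write $(\alpha,\theta)\preceq(\alpha',\theta')$ if $V\sim PD(\alpha,\theta)$ and $V'\sim PD(\alpha',\theta')$ can be coupled so that $R_j\le R'_j$ for all $j$.*

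Equivalently, $V'_j/V_j$ is nondecreasing in $j$, so the two random distributions are in the likelihood ratio order. The difference $V'_j-V_j$ then changes sign at most once, from negative to positive. This implies majorization, so (1.1) is necessary. We have not found this order studied for Poisson-Dirichlet laws, and the fragmentation couplings do not yield it.

Our main results show that the answer changes at $\alpha+\theta=1$.

- If $\alpha=\alpha'$ or $\alpha+\theta\le1$, then $(\alpha,\theta)\preceq(\alpha',\theta')$ if and only if (1.1) holds (Theorems 3.2 and 3.3).
- If $\alpha+\theta>1$, there are constants $0<c\le C<\infty$, depending only on $(\alpha,\theta)$, such that for $\alpha'\ge\alpha$ the relation fails when $\theta'(1-\alpha')<c$ and holds when $\theta'(1-\alpha')\ge C$ (Theorem 3.4).

In the second regime we find the order of the boundary, but not its exact position.

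For $\theta\le0$ the FKG inequality applies. For $\theta>0$ its lattice condition is reversed, and we use instead a system of Riccati equations for the conditional laws of the ratios.

Section 2 derives these equations and the estimates we need. Section 3 constructs the coupling and proves the main theorems, and Section 4 gives examples.

## 2 Conditional laws of $R_j$

Put $\lambda_j=\theta+j\alpha$. Under $\mathbb Q$, let the $R_j$ be independent with laws $\mathrm{Beta}(\lambda_j,1)$. For a truncation level $2\le N\le\infty$, set
$$\Sigma_j=\sum_{j\le k<N}R_jR_{j+1}\cdots R_k,\qquad\text{so that}\qquad\Sigma_j=R_j(1+\Sigma_{j+1}),\quad\Sigma_N=0.$$
When $N=\infty$ we have $V_1=1/(1+\Sigma_1)$. Since $\mathbb E_{\mathbb Q}R_j=\lambda_j/(1+\lambda_j)$, backward induction gives
$$\mathbb E_{\mathbb Q}\Sigma_j\le\frac{\lambda_j}{1-\alpha}\tag{2.1}$$
for finite $N$, and hence also for $N=\infty$.

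**Lemma 2.1** (Existing result, Theorem 38 of [11]). *For $N=\infty$, the law of $(R_j)$ under $\mathbb P_{\alpha,\theta}$ has density $M_{\alpha,\theta}(1+\Sigma_1)^{-\theta}$ with respect to $\mathbb Q$. Here*
$$M_{\alpha,\theta}=\Gamma(\theta+1)\Gamma(1-\alpha)^{\theta/\alpha}\quad(\alpha>0),\qquad M_{0,\theta}=\Gamma(\theta+1)e^{\gamma\theta},$$
*and $\gamma$ is Euler's constant.*

For finite $N$, let $\mathbb P^N_{\alpha,\theta}$ be the law of $(R_1,\dots,R_{N-1})$ with density proportional to $(1+\Sigma_1)^{-\theta}$ with respect to $\mathbb Q$. By (2.1) and dominated convergence, $\mathbb E^N_{\alpha,\theta}f\to\mathbb E_{\alpha,\theta}f$ for every bounded measurable function $f$ of finitely many ratios.

By Strassen's theorem (see [6]) and compactness of $[0,1]^{\mathbb N}$, the relation $(\alpha,\theta)\preceq(\alpha',\theta')$ holds if and only if $\mathbb E_{\alpha,\theta}f\le\mathbb E_{\alpha',\theta'}f$ for all such $f$ that are nondecreasing. The relation is therefore transitive, and to prove it we need only compare the truncated laws for large $N$.

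For the rest of this section, $N$ is finite and $\theta>0$. For $1\le j\le N$ and $0\le w\le1$, define
$$m_j(w)=\mathbb E_{\mathbb Q}(1+w\Sigma_j)^{-\theta},\qquad G_j(w)=\mathbb E^*\!\left(\frac{w\Sigma_j}{1+w\Sigma_j}\right),\qquad H_j(w)=\lambda_j-\theta G_j(w),$$
where $\mathbb E^*$ is expectation under the density $(1+w\Sigma_j)^{-\theta}/m_j(w)$ with respect to $\mathbb Q$. As $\Sigma_j$ is bounded, these functions are smooth in $w$ and in the parameters. They satisfy $G_j(0)=0$ and
$$0<H_j\le\lambda_j,\qquad H_j(w)=w\,\partial_w\log\big(w^{\lambda_j}m_j(w)\big).\tag{2.2}$$

**Lemma 2.2.** *Set $w_1=1$ and $w_{j+1}=w_jR_j/(1+w_jR_j)$. Then $w_j\le1/j$, and for $j<N$ and $0<r\le1$,*
$$\mathbb P^N_{\alpha,\theta}(R_j\le r\mid R_1,\dots,R_{j-1})=\exp\left(-\int_{rw_j}^{w_j}H_j(w)\frac{dw}{w}\right).$$

*Proof.* The first claim follows from $1/w_{j+1}\ge1+1/w_j$. For the second, iterate the identity
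$$1+w_j\Sigma_j=(1+w_jR_j)(1+w_{j+1}\Sigma_{j+1}).$$
It shows that $1+\Sigma_1$ is $1+w_j\Sigma_j$ times a function of $R_1,\dots,R_{j-1}$. Under $\mathbb Q$, the event $R_j\le r$ has probability $r^{\lambda_j}$, and conditioning on it turns the law of $\Sigma_j$ into that of $r\Sigma_j$. The required probability is therefore $r^{\lambda_j}m_j(rw_j)/m_j(w_j)$. Now apply (2.2). □

The next lemma links consecutive indices.

**Lemma 2.3** (Riccati equations). *For $j<N$, let*
$$B_j(w)=\frac{1}{1+w}\left(w+G_{j+1}\Big(\frac{w}{1+w}\Big)\right).$$
*Then, for $0\le w\le1$,*
$$w\,\partial_wG_j=H_j\,(B_j-G_j),\tag{2.3}$$
$$0\le w\,\partial_wG_j\le G_j(1-G_j),\tag{2.4}$$
$$G_j(w)\le\frac{\lambda_jw}{1-\alpha+\lambda_jw}.\tag{2.5}$$

*Proof.* Conditioning on $R_j$ and substituting $u=wR_j$ gives
$$w^{\lambda_j}m_j(w)=\lambda_j\int_0^wu^{\lambda_j-1}(1+u)^{-\theta}m_{j+1}\Big(\frac u{1+u}\Big)du.$$
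Differentiating, we get $H_j(w)m_j(w)=\lambda_j(1+w)^{-\theta}m_{j+1}(w/(1+w))$. Applying $w\,\partial_w\log$ to both sides gives
$$-\frac{\theta w\,\partial_wG_j}{H_j}-\theta G_j=-\theta B_j,$$
which is (2.3).

Let $\phi=w\Sigma_j/(1+w\Sigma_j)$. Direct differentiation yields
$$w\,\partial_wG_j=\mathbb E^*\big(\phi(1-\phi)\big)-\theta\,\mathrm{Var}^*(\phi)\le G_j(1-G_j).$$
For the lower bound, put $t=\log w$ and $t_i=\log R_i$. Up to a constant, $m_j(e^t)$ is the integral over $t_j,\dots,t_{N-1}<0$ of
$$e^{\sum_i\lambda_it_i}\big(1+e^{t+t_j}+e^{t+t_j+t_{j+1}}+\cdots\big)^{-\theta}.$$
This integrand is jointly log-concave. Marginals of log-concave functions are log-concave [12], so $\partial_t\log m_j(e^t)=-\theta G_j(e^t)$ is nonincreasing. This proves (2.4).

Finally, $\phi$ is increasing and concave in $\Sigma_j$, while the density defining $\mathbb E^*$ is decreasing in $\Sigma_j$. Hence $G_j\le\mathbb E_{\mathbb Q}\phi$, and (2.5) follows from Jensen's inequality and (2.1). □

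We now move the parameters along a line $\alpha+\theta=s$. A dot denotes the derivative in $\alpha$ along this line at fixed $w$. Thus $\dot\theta=-1$ and $\dot\lambda_j=j-1$.

**Lemma 2.4.** *Let $0<\alpha<s\le1$ and $\theta=s-\alpha$. For $j<N$ and $0\le w\le1/j$,*
$$(j-1)(1-w)\le\dot H_j(w)\le\frac j{\lambda_j}H_j(w).$$

*Proof.* We use the following comparison principle. If $y\in C^1[0,1]$, $y(0)=0$ and $w\,\partial_wy+by\ge0$ for some function $b\ge0$, then $y\ge0$. Indeed, $y$ is nondecreasing on any interval where it is negative, so it cannot become negative.

Put $D_j=\theta(B_j-G_j)$. Lemma 2.3 and the hypothesis $\theta\le1-\alpha$ give
$$0\le D_j\le\frac{\theta G_j}{\lambda_j-\theta G_j}\le\frac{\theta w}{1-\alpha+j\alpha w}\le w.\tag{2.6}$$
We prove by backward induction on $j$ that, on $[0,1]$,
$$\dot G_j\ge0\qquad\text{and}\qquad y_j:=\dot H_j-(j-1)(1-w)\ge0.$$
Both functions vanish at $w=0$. Both inequalities hold for $j=N$, since $G_N=0$. Assume them for $j+1$.

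Then $\dot B_j\ge0$. Differentiate (2.3) and use $\dot H_j=j-1+G_j-\theta\dot G_j$ to obtain
$$w\,\partial_w\dot G_j+(H_j+D_j)\dot G_j=(j-1+G_j)(B_j-G_j)+H_j\dot B_j\ge0.$$
Hence $\dot G_j\ge0$.

Next, with $v=w/(1+w)$, write
$$D_j=\frac{\theta w+\lambda_{j+1}-H_{j+1}(v)}{1+w}-\lambda_j+H_j.$$
The induction hypothesis gives $j-\dot H_{j+1}(v)\le jv\le jw$. Therefore
$$\dot D_j\le(j-1)w-(j-1)+\dot H_j=y_j.$$
Equation (2.3) reads $w\,\partial_wH_j=-H_jD_j$. Differentiating it and using (2.6), we find
$$w\,\partial_wy_j+(H_j+D_j)y_j\ge(j-1)\big(w-(1-w)D_j\big)\ge0.$$
Hence $y_j\ge0$. This completes the induction and proves the lower bound.

For the upper bound, $\dot G_j\ge0$ and (2.5) give
$$\frac{\dot H_j}{H_j}\le\frac{j-1+G_j}{\lambda_j-\theta G_j}\le\frac{(j-1)(1-\alpha)+j\lambda_jw}{\lambda_j(1-\alpha+j\alpha w)}.$$
The last expression is at most $j/\lambda_j$, because $j\theta w\le\theta\le1-\alpha$. □

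Our last estimate holds for every $\theta>0$.

**Lemma 2.5.** *For $j<N$ and $0\le w\le1/j$,*
$$H_j(w)\ge j\alpha+\theta\,\mathbb E^N_{\alpha,\theta}\Big(\frac1{1+\Sigma_1}\Big)-1.$$

*Proof.* Put $a_j=\theta(1-G_j(1/j))$. By (2.4), $H_j(w)\ge H_j(1/j)=j\alpha+a_j$. Since $a_1=\theta\,\mathbb E^N_{\alpha,\theta}(1+\Sigma_1)^{-1}$, it suffices to show that $a_j\ge a_1-1$.

By (2.5),
$$a_j\ge\ell_j:=\frac{\theta(1-\alpha)j}{\theta+j},$$
and $\ell_j$ increases with $j$. Evaluating (2.3) and (2.4) at $w=1/j$ gives
$$a_{j+1}=\Big(1+\frac1j\Big)\theta(1-B_j)\ge\Big(1+\frac1j\Big)\Big(1-\frac{G_j}{H_j}\Big)a_j.$$
So $a_{j+1}\ge a_j$ whenever $(j+1)G_j\le H_j$. Since $G_j=1-a_j/\theta$ and $H_j=j\alpha+a_j$ at this point, that condition is equivalent to
$$a_j\ge\ell_{j+1}+\frac{\theta\alpha}{\theta+j+1}.$$
In particular, it holds when $a_j\ge\ell_{j+1}+1$.

Thus $a_j$ is nondecreasing up to the first index $k$, if there is one, with $a_k<\ell_{k+1}+1$. For $j>k$ we have $a_j\ge\ell_{k+1}>a_k-1\ge a_1-1$. □

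## 3 Monotone couplings

We begin with the sequential quantile construction of [13], applied to the truncated laws. Running it with the same exponential variables couples all parameter pairs with $\theta>0$.

**Algorithm 3.1** (Sequential coupling). For $\theta>0$ and finite $N$, the following steps produce a sample from $\mathbb P^N_{\alpha,\theta}$.

1. Generate independent standard exponential variables $\mathbf e_1,\dots,\mathbf e_{N-1}$, and set $w_1=1$.
2. For $j=1,\dots,N-1$, let $u_j\in(0,w_j)$ solve
$$\int_{u_j}^{w_j}H_j(w)\frac{dw}w=\mathbf e_j,\tag{3.1}$$
and set $R_j=u_j/w_j$ and $w_{j+1}=u_j/(1+u_j)$.

*Proof.* The solution exists and is unique because $H_j$ is continuous and positive on $[0,1]$. By Lemma 2.2, each $R_j$ has the correct conditional law. □

We first compare laws with the same $\alpha$.

**Theorem 3.2.** *If $-\alpha<\theta\le\theta'$, then $(\alpha,\theta)\preceq(\alpha,\theta')$.*

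*Proof.* Fix a finite $N$ and a bounded nondecreasing function $f$ of the ratios. Then
$$\partial_\theta\mathbb E^N_{\alpha,\theta}f=\mathrm{Cov}(f,L),\qquad L=\log\frac{R_1\cdots R_{N-1}}{1+\Sigma_1},$$
with the covariance taken under $\mathbb P^N_{\alpha,\theta}$. We show that it is nonnegative.

Suppose $\theta\le0$. Let $F_i$ be the fraction of $1+R_1+R_1R_2+\cdots+R_1\cdots R_{N-1}$ contributed by its first $i$ terms. In the coordinates $t_i=\log R_i$,
$$\partial_{t_i}\partial_{t_j}\log(1+\Sigma_1)^{-\theta}=-\theta F_i(1-F_j)\ge0\qquad(i<j).\tag{3.2}$$
So the density is log-supermodular. By the FKG inequality for densities [7], any two nondecreasing square-integrable functions of the ratios have nonnegative covariance. The function $L$ is nondecreasing, because
$$e^{-L}=1+R_{N-1}^{-1}+\dots+(R_1\cdots R_{N-1})^{-1}.$$
This settles the case $\theta\le0$.

Suppose $\theta>0$. Take an independent $T\sim\mathrm{Gamma}(\theta,1)$ and put
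$$X_j=\log\frac{TR_1\cdots R_{j-1}}{1+\Sigma_1},\qquad1\le j\le N.$$
A change of variables shows that, on $x_1>\dots>x_N$, their density is proportional to
$$\exp\big(\lambda_{N-1}x_N-e^{x_N}\big)\prod_{j<N}\exp\big(-\alpha x_j-e^{x_j}\big).$$
We now use a standard argument for spacings. The increasing function
$$\Lambda(x)=-\log\int_x^\infty\exp(-\alpha z-e^z)\,dz$$
is convex, since the integrand is log-concave. Given $X_N$, the other coordinates form a ranked independent sample, so we may write
$$X_j=\Lambda^{-1}\big(\Lambda(X_N)+\xi_j\big).$$
Here $\xi_N=0$, and $\xi_1>\dots>\xi_{N-1}$ is a ranked standard exponential sample independent of $X_N$.

As $\Lambda^{-1}$ is concave, every $R_j=e^{X_{j+1}-X_j}$ is nondecreasing in $X_N$ for fixed $\xi$. Hence $\mathrm{Cov}(f,X_N)\ge0$. Since $X_N=L+\log T$ and $T$ is independent of the ratios, $\mathrm{Cov}(f,L)\ge0$. □

**Theorem 3.3.** *Suppose $\alpha+\theta\le1$. Then $(\alpha,\theta)\preceq(\alpha',\theta')$ if and only if $\alpha\le\alpha'$ and $\alpha+\theta\le\alpha'+\theta'$.*

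*Proof.* Necessity follows from Proposition 1.2. For sufficiency put $s=\alpha+\theta$. By Theorem 3.2 and transitivity, it is enough to show that $\mathbb P^N_{\alpha,s-\alpha}$ increases stochastically with $\alpha\in[0,1)$. This law is continuous in $\alpha$ in total variation, so we may treat the intervals $(s,1)$ and $(0,s)$ separately.

On $(s,1)$ we have $\theta<0$. For bounded nondecreasing $f$,
$$\frac d{d\alpha}\mathbb E^N_{\alpha,s-\alpha}f=\mathrm{Cov}\Big(f,\ \sum_{j<N}(j-1)\log R_j+\log(1+\Sigma_1)\Big),$$
which is nonnegative by (3.2) and the FKG inequality.

On $(0,s)$ we use Algorithm 3.1 with the exponential variables held fixed. Its output is smooth in $\alpha$ by the implicit function theorem. Put
$$p_j=\frac{d\log w_j}{d\alpha},\qquad\rho_j=\frac{d\log R_j}{d\alpha}.$$
Then $p_1=0$ and $p_{j+1}=(1-w_{j+1})(p_j+\rho_j)$. Differentiating (3.1) gives
$$H_j(u_j)\rho_j=\int_{u_j}^{w_j}\Big(\dot H_j(w)-p_j\,\theta w\,\partial_wG_j(w)\Big)\frac{dw}w.\tag{3.3}$$
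The first term in the integrand is the direct effect of the parameters on $R_j$. The second is the opposing effect of the increase in the earlier ratios. We show that the first term dominates, by proving inductively that
$$p_j\ge0,\qquad\rho_j\ge0,\qquad p_j+\rho_j\le\frac j{\lambda_j}\log\frac1{u_j}.\tag{3.4}$$

For $j=1$ we have $p_1=0$, and $\rho_1\ge0$ because $\dot H_1\ge0$ by Lemma 2.4. For $j\ge2$, the induction hypothesis gives
$$0\le p_j\le(1-w_j)\frac{j-1}{\lambda_{j-1}}\log\frac1{u_{j-1}}.\tag{3.5}$$
Let $w\le w_j$, and note that $w_j\le u_{j-1}$. By (2.4), (2.5) and $\theta\le1-\alpha$,
$$\theta w\,\partial_wG_j(w)\le\frac{\theta\lambda_jw}{1-\alpha}\le\lambda_ju_{j-1}.$$
Since $\lambda_j\le2\lambda_{j-1}$ and $u\log(1/u)\le1/e$, Lemma 2.4 yields
$$p_j\,\theta w\,\partial_wG_j(w)\le\frac2e(j-1)(1-w_j)\le(j-1)(1-w)\le\dot H_j(w).$$
By (3.3), $\rho_j\ge0$.

It remains to check the last part of (3.4), for any $j\ge1$. Drop the nonpositive term in (3.3) and use the upper bound of Lemma 2.4. As $H_j$ is nonincreasing,
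$$\rho_j\le\frac j{\lambda_j}\int_{u_j}^{w_j}\frac{H_j(w)}{H_j(u_j)}\frac{dw}w\le\frac j{\lambda_j}\log\frac{w_j}{u_j}.$$
We also have $p_j\le(j/\lambda_j)\log(1/w_j)$. This is trivial for $j=1$. For $j\ge2$ it follows from (3.5), because $w_j\le u_{j-1}$ and $j/\lambda_j$ increases with $j$. Adding the two bounds completes the induction.

Thus every ratio produced by Algorithm 3.1 is nondecreasing in $\alpha$ on $(0,s)$. □

Beyond the line $\alpha+\theta=1$, condition (1.1) is far from sufficient.

**Theorem 3.4.** *Suppose $s=\alpha+\theta>1$, and define*
$$c=\frac{(s-1)^2}{e^2}M_{\alpha,\theta}^{-2/(s-1)},\qquad C=2\left(\int_{2\theta+2}^\infty x^{-2}e^{-x}dx\right)^{-1}.$$
*For $\alpha'\ge\alpha$, the relation $(\alpha,\theta)\preceq(\alpha',\theta')$ fails if $\theta'(1-\alpha')<c$, and holds if $\theta'(1-\alpha')\ge C$.*

*Proof.* Note that $\theta>0$. Take $N=\infty$ and $0<\varepsilon<1$. Lemma 2.1 and the scaling used in Lemma 2.2 give, for any parameter pair,
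$$\begin{aligned}\mathbb P_{\alpha,\theta}(R_1\le\varepsilon)&=M_{\alpha,\theta}\,\varepsilon^{\alpha+\theta}\,\mathbb E_{\mathbb Q}(1+\varepsilon\Sigma_1)^{-\theta}\\&=\varepsilon^\alpha\,\mathbb E_{\alpha,\theta}\big(1+(\varepsilon^{-1}-1)V_1\big)^{-\theta}.\end{aligned}\tag{3.6}$$
The second line uses $(1+\varepsilon\Sigma_1)/(1+\Sigma_1)=\varepsilon+(1-\varepsilon)V_1$.

Assume $(\alpha,\theta)\preceq(\alpha',\theta')$. Then $\theta'\ge s-\alpha'>0$ by (1.1). Since $\tilde V_1$ is a size-biased pick from $(V_j)$, see [11],
$$(\mathbb E_{\alpha',\theta'}V_1)^2\le\mathbb E_{\alpha',\theta'}\sum_jV_j^2=\mathbb E_{\alpha',\theta'}\tilde V_1=\frac{1-\alpha'}{1+\theta'}.$$
Hence $\theta'\mathbb E_{\alpha',\theta'}V_1\le\sqrt{\theta'(1-\alpha')}$. Apply the second line of (3.6) to $(\alpha',\theta')$, using $1+x\le e^x$ and Jensen's inequality, and apply the first line to $(\alpha,\theta)$. This gives
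$$\varepsilon\exp\Big(-\frac{\sqrt{\theta'(1-\alpha')}}{\varepsilon}\Big)\le\mathbb P_{\alpha',\theta'}(R_1\le\varepsilon)\le\mathbb P_{\alpha,\theta}(R_1\le\varepsilon)\le M_{\alpha,\theta}\,\varepsilon^s.$$
Lemma 2.1 shows that $M_{\alpha,\theta}\ge1$, so we may take $\varepsilon=e^{-1}M_{\alpha,\theta}^{-1/(s-1)}$. The result is $\theta'(1-\alpha')\ge c$.

Now assume $\theta'(1-\alpha')\ge C$, so that $\theta'\ge1$. We first show that
$$\theta'\,\mathbb E_{\alpha',\theta'}V_1>\theta+1.\tag{3.7}$$
Let $\nu(dx)=x^{-1-\alpha'}e^{-x}dx/\Gamma(1-\alpha')$, and let $T\sim\mathrm{Gamma}(\theta',1)$ be independent of $V'\sim PD(\alpha',\theta')$. For $\alpha'>0$, Proposition 21 of [11] identifies $(TV'_j)$ in law with the ranked jumps of a subordinator with Lévy measure $\alpha'\nu$, run for an independent $\mathrm{Gamma}(\theta'/\alpha',1)$ time. For $\alpha'=0$ they are the points of a Poisson process with intensity $\theta'\nu$.

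Put $y=2\theta+2$ and $\bar\nu=\nu(y,\infty)$. Since $\Gamma(1-\alpha')\le1/(1-\alpha')$, the definition of $C$ gives $\theta'\bar\nu\ge2$. By Bernoulli's inequality,
$$\mathbb P(TV'_1\le y)=(1+\alpha'\bar\nu)^{-\theta'/\alpha'}\le\frac1{1+\theta'\bar\nu}\le\frac13,$$
where the second expression is read as $e^{-\theta'\bar\nu}$ when $\alpha'=0$. Hence $\mathbb E(TV'_1)\ge2y/3$, which proves (3.7).

Write $H'_j$ for the function $H_j$ with parameters $(\alpha',\theta')$. As $N\to\infty$, $\mathbb E^N_{\alpha',\theta'}(1+\Sigma_1)^{-1}$ tends to $\mathbb E_{\alpha',\theta'}V_1$. So for all large $N$, Lemma 2.5, (3.7) and (2.2) give
$$\inf_{w\le1/j}H'_j(w)\ge\theta+j\alpha\ge\sup_{w\le1/j}H_j(w)\qquad(j<N).$$
Run Algorithm 3.1 for both pairs with the same exponential variables. Equation (3.1) then gives $R_j\le\exp(-\mathbf e_j/(\theta+j\alpha))\le R'_j$ for every $j<N$. □

## 4 Examples

### 4.1 Increasing $\alpha$ at fixed $\theta$

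Theorems 3.3 and 3.4 show that
$$(\alpha,\theta)\preceq(\alpha',\theta)\ \text{ for all }\alpha'\in(\alpha,1)\quad\Longleftrightarrow\quad\alpha+\theta\le1.$$
Majorization holds on both sides of this threshold. Formula (3.6) explains the difference. As $\alpha'\uparrow1$ with $\theta$ fixed, $V'_1$ tends to $0$ in probability, so $R'_1$ becomes uniform. A uniform ratio is more likely to be very small than one whose lower tail has order $\varepsilon^{\alpha+\theta}$ with $\alpha+\theta>1$.

### 4.2 Permutations and the Brownian bridge

The law $PD(0,1)$ is the limit of the normalised cycle lengths of a uniform permutation. The law $PD(\frac12,\frac12)$ is that of the excursion lengths of a Brownian bridge, see [9]. Both lie on the critical line, and Theorem 3.3 couples them so that the $j$-th longest excursion divided by the $j$-th longest cycle is nondecreasing in $j$.

### 4.3 The rejection constant

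The mean number of proposals in the main rejection step of [1] is $M_{\alpha,\theta}$. By (3.6), the same constant governs the lower tail of the first ratio:
$$\mathbb P_{\alpha,\theta}(R_1\le\varepsilon)\sim M_{\alpha,\theta}\,\varepsilon^{\alpha+\theta}\qquad(\varepsilon\downarrow0).$$
Along a line $\alpha+\theta=s$, the ratio order therefore requires this constant not to increase. Table 1 shows that $(0,2)\preceq(\frac12,\frac32)$ is false, although (1.1) holds.

Table 1: Values of $M_{\alpha,s-\alpha}$.

| | $\alpha=0$ | $\alpha=1/2$ | $\alpha\uparrow1$ |
|---|---|---|---|
| $s=1$ | $e^\gamma\approx1.781$ | $\pi/2\approx1.571$ | $1$ |
| $s=2$ | $2e^{2\gamma}\approx6.344$ | $3\pi^2/4\approx7.402$ | $\infty$ |

### 4.4 Trimming and powers

Let $V$ and $V'$ be coupled as in Definition 1.3. Take any nonempty set $J$ of ranks and any $\beta>0$ with $\sum_{j\in J}(V'_j)^\beta<\infty$. The quotient $(V'_j/V_j)^\beta$ is nondecreasing on $J$, so after normalisation $(V_j^\beta)_{j\in J}$ majorizes $((V'_j)^\beta)_{j\in J}$. One coupling gives all these comparisons. They include the laws obtained by deleting the $r$ largest pieces and renormalising, which are studied for $\theta=0$ in [5].

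## A Proof of Proposition 1.2

Assume (1.1). We use the Chinese restaurant process [9]. Customer $n+1$ joins a given table of size $k$ with probability $(k-\alpha)/(n+\theta)$, and opens a new table with the remaining probability. The ranked limiting table frequencies have law $PD(\alpha,\theta)$.

Suppose that after $n\ge1$ customers the $(\alpha',\theta')$ partition refines the $(\alpha,\theta)$ partition. Consider a coarse table of size $k$ made up of $l\ge1$ fine tables. The probability of joining one of those fine tables is
$$\frac{k-l\alpha'}{n+\theta'}\le\frac{(k-\alpha)-(\alpha'-\alpha)}{(n+\theta)-(\alpha'-\alpha)}\le\frac{k-\alpha}{n+\theta}.$$
We can therefore couple the next step so that a customer who joins an existing fine table also joins the coarse table containing it. This preserves refinement. In the limit, the $j$ largest fine blocks lie in at most $j$ coarse blocks, which gives majorization.

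Conversely, assume that a majorizing coupling exists. Since $\tilde V_1$ is a size-biased pick, the density of $V_1$ at $v\in(\frac12,1)$ is the $\mathrm{Beta}(1-\alpha,\alpha+\theta)$ density divided by $v$. Thus $\mathbb P_{\alpha,\theta}(V_1>1-\varepsilon)$ has order $\varepsilon^{\alpha+\theta}$, and $V_1\ge V'_1$ forces $\alpha+\theta\le\alpha'+\theta'$.

Under $\mathbb Q$, $\log(V_1/V_j)$ is a sum of independent exponential variables with rates $\lambda_1,\dots,\lambda_{j-1}$. By the strong law and Lemma 2.1, $\log V_j/\log j\to-1/\alpha$ almost surely, with the convention $1/0=\infty$. Hence
$$\frac{\log\sum_{i>j}V_i}{\log j}\to1-\frac1\alpha,$$
and the inequalities $\sum_{i>j}V_i\le\sum_{i>j}V'_i$ force $\alpha\le\alpha'$. □
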